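# FROM A FEW CITIES TO ALL: A GAP THEOREM FOR APPROXIMATE MASTER TOURS IN METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order of the cities is a master tour if it induces an optimal travelling salesman tour on every subset. Deĭneko, Rudolf, and Woeginger showed that, for symmetric distances, the subsets of four cities decide this property. We ask what small subsets reveal when a given order of an arbitrary metric space is only approximately optimal on them.

If the order loses a factor of at most $\alpha<2$ on every four cities, then it loses at most $4\alpha/(2-\alpha)$ on every finite subset. On $2s$ cities no order can lose more than a factor $s$. If, for a single $s\ge2$ and some $\delta>0$, the order loses at most $s-\delta$ on all sets of up to $2s$ cities, then it loses $O(\log n)$ on every set of $n$ cities, with a constant depending only on $s$ and $\delta$. This solves the gap problem of Erschler and Mitrofanov in its strong form, which they had proved for doubling spaces. The first bound is tight up to a factor of 4, and the logarithm in the second is necessary whenever $s-\delta>2$.

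**Key words.** travelling salesman problem, master tour, Kalmanson condition, universal tour, order ratio function

**AMS subject classifications.** 90C27, 68W25, 51F30, 05D99

## 1. Introduction

The *metric travelling salesman problem* asks for a shortest closed tour through a finite set $S$ of cities in a metric space $(X,d)$. We write $\operatorname{opt}(S)$ for the length of such a tour. A linear order $\prec$ on $X$ proposes a tour for every set $S=\{x_1\prec\dots\prec x_n\}$ at once, of length

$$\operatorname{len}(S)=d(x_1,x_2)+\dots+d(x_{n-1},x_n)+d(x_n,x_1).$$

The quality of the order is measured by

$$\rho(n)=\sup\{\operatorname{len}(S)/\operatorname{opt}(S)\;:\;S\subseteq X,\ 2\le |S|\le n\}.$$

No distance in $S$ exceeds $\operatorname{opt}(S)/2$, so every order satisfies $\rho(n)\le n/2$.

An order with $\rho(n)=1$ for all $n$ is a *master tour* in the sense of Papadimitriou [13]. This definition involves all subsets and all their tours, and Papadimitriou suggested that the existence of a master tour might be $\Sigma_2\mathbf P$-complete. Deĭneko, Rudolf, and Woeginger [4] solved the problem in polynomial time for symmetric distances. Their solution rests on a local-to-global principle. Optimality on four cities amounts to the inequalities of Kalmanson [12], and therefore

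$$\rho(4)=1\quad\Longrightarrow\quad\rho(n)=1\ \text{ for all } n. \tag{1.1}$$

Few metrics have a master tour, and orders with small $\rho$ have been studied under the name of *universal tours*. Platzman and Bartholdi [14] obtained $\rho(n)=O(\log n)$ in the plane from a spacefilling curve, and Bertsimas and Grigni [2] showed that this is tight for that curve. Jia et al. [11] obtained a logarithmic bound for doubling spaces. Every metric on $N$ points has an order with ratio $O(\log^2N)$ [9]. In terms of the size $n$ of the subset, however, linear growth is sometimes unavoidable [3, 8].

Erschler and Mitrofanov [5, 6] studied the possible growth rates, using open paths in place of closed tours. Their *gap problem* [6] asks whether every metric space either has an order of logarithmic ratio, or has only orders that attain the trivial bound at every size. Its strong form asks for the same alternative for each individual order. They proved the strong form for doubling spaces [6, Theorem IV], with a constant that depends on the doubling constant.

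We show that the principle (1.1) extends all the way up to the trivial bound. The following results hold for every order on every metric space, finite or infinite.

1. If $\rho(2s)\le s-\delta$ for some $s\ge2$ and $\delta>0$, then $\rho(n)\le C(s,\delta)\log n$ for all $n\ge2$ (Theorem 4.2). The analogue for open paths also holds, so both forms of the gap problem have a positive answer (Corollary 4.3).
2. If $\rho(4)\le\alpha<2$, then $\rho(n)\le 4\alpha/(2-\alpha)$ for all $n\ge2$ (Theorem 5.2).

In particular, every order with sublinear ratio has at most logarithmic ratio. For a finite ordered instance and fixed $s$, both hypotheses can be checked in polynomial time.

Together with the examples of section 6, these results give the following picture. Fix $s\ge2$ and $\alpha\ge1$, and let $F(n)$ be the supremum of $\rho(n)$ over all ordered metric spaces with $\rho(2s)\le\alpha$.

| Local guarantee | Global guarantee $F(n)$ |
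|---|---|
| $\alpha=1$ | $1$, by [4, 12] |
| $1<\alpha<2$ | bounded, with limit between $2$ and $4\alpha/(2-\alpha)$ |
| $\alpha=2<s$ | $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| $2<\alpha<s$ | $\Theta(\log n)$ |
| $\alpha\ge s$ | $\Theta(n)$ |

**Organization of the paper.** Section 2 turns the hypothesis of result 1 into a condition on alternating sets. Section 3 derives a covering lemma from this condition, and section 4 uses that lemma to prove result 1. Section 5 proves result 2. Section 6 contains the lower bounds, and section 7 lists open questions.

## 2. Definitions and preliminaries

Logarithms are to base 2. Put $T_0=1$ and $T_{p+1}=2^{T_p}$, and let $\log^*x$ be the least $p$ with $T_p\ge x$. We write $\operatorname{mst}(S)$ for the length of a minimum spanning tree of $S$.

The *order ratio function* $\operatorname{OR}(k)$ of [5] is defined like $\rho(k+1)$, except that the open path $x_1,\dots,x_n$ is compared with a shortest open path through $S$. The trivial bound is $\operatorname{OR}(k)\le k$, and $\operatorname{OR}(1)=1$.

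Let $s\ge2$ and $K\ge1$. Two sets $A,B\subseteq X$ *alternate* if there are cities

$$a_1\prec b_1\prec a_2\prec b_2\prec\dots\prec a_s\prec b_s,\qquad a_i\in A,\quad b_i\in B. \tag{2.1}$$

The order is *$(s,K)$-tame* if, for every $r>0$, any two alternating sets of diameter at most $r$ have a union of diameter at most $Kr$. Tameness excludes the elongated "snakes" of [5]. The next proposition is essentially [5, Lemma 2.11].

**Proposition 2.1.** *Let $\delta>0$.*

(i) *If $\rho(2s)\le s-\delta$, then the order is $(s,K)$-tame with $K=2+s(s+1)/\delta$.*

(ii) *If $\operatorname{OR}(k)\le k-\delta$, then the order is $(s,K)$-tame with $s=\lceil (k+1)/2\rceil$ and $K=2+k(k+1)/\delta$.*

*Proof.* Let $A$ and $B$ have diameter at most $r$, choose cities as in (2.1), and put $D=\min_{i,j}d(a_i,b_j)$. Then $A\cup B$ has diameter at most $D+2r$.

(i) The induced tour on the $2s$ cities has length at least $2sD$. A tour that visits first the $a_i$ and then the $b_i$ has length at most $2D+2(s+1)r$. Hence $sD\le(s-\delta)(D+(s+1)r)$, which gives $\delta D\le s(s+1)r$.

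(ii) The same comparison for open paths on the first $k+1$ cities of (2.1) gives $kD\le(k-\delta)(D+(k+1)r)$. Hence $\delta D\le k(k+1)r$. □

## 3. Combinatorial properties of tame orders

Throughout this section the order is $(s,K)$-tame. An *$L$-sequence of size $J$* consists of cities

$$y_1\prec z_1\prec y_2\prec z_2\prec\dots\prec y_J\prec z_J\qquad\text{with } d(y_i,z_i)>L\text{ for all }i.$$

The pairs $(y_i,z_i)$ are its *jumps*. We show that almost $J$ small sets are needed to cover the cities of such a sequence.

**Lemma 3.1.** *If $A$ and $B$ have diameter at most $L/K$, then fewer than $s$ jumps of an $L$-sequence lead from $A$ to $B$.*

*Proof.* Otherwise $A$ and $B$ alternate, so $A\cup B$ has diameter at most $L$ and contains no jump. □

Thus $N$ small sets carry at most $sN^2$ jumps. We improve this quadratic bound by a recursion on blocks, in the spirit of the almost linear bounds for Davenport–Schinzel sequences [15]. Those bounds do not apply directly, because sets that are close to each other may alternate arbitrarily often. The next lemma merges such sets.

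**Lemma 3.2.** *Let a finite set of cities be divided into $2^t$ windows, each consecutive in the order. Suppose that it is covered by $N$ sets of diameter at most $r$. Then some window can be covered by at most $2^{2s-1-t}N+t^{2s}$ sets of diameter at most $Kr$.*

*Proof.* Regard the windows, from left to right, as the leaves of a complete binary tree of height $t$. For a window $W$, the subtrees hanging off the path from the root to $W$ divide the other windows into $t$ disjoint intervals. We call them the *side intervals* of $W$. A covering set is *thin at $W$* if it meets $W$ but meets fewer than $2s$ side intervals of $W$.

Fix a covering set $A$ that meets some window. Walk down from the root, always entering a subtree that meets $A$, and toss a fair coin when both subtrees do. If $A$ meets $W$ and exactly $b$ side intervals of $W$, then the walk ends in $W$ with probability $2^{-b}$. Hence $A$ is thin at no more than $2^{2s-1}$ windows. By averaging, there is a window $W$ at which at most $2^{2s-1-t}N$ sets are thin.

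For each choice of $2s$ side intervals of $W$, form the union of all covering sets that meet every chosen interval. Any two of these sets alternate, since we may pick cities from them in turn, one in each chosen interval. So the union has diameter at most $Kr$. There are at most $t^{2s}$ such unions, and together with the thin sets they cover $W$. □

**Lemma 3.3.** *There is a constant $\Lambda=\Lambda(s,K)\ge2$ with the following property. Let $J\ge1$ and $P\ge\Lambda^{1+\log^*J}$. If an $L$-sequence of size $J$ is covered by $N$ sets of diameter at most $2L/P$, then $J\le PN$.*

*Proof.* Put $h=2s$ and

$$t(q)=\lfloor (q/2)^{1/h}\rfloor,\qquad f(q)=q\,2^{t(q)-h-1}.$$

The function $f$ grows faster than every polynomial, so $t(f(q))\ge q^2$ for large $q$. We may therefore fix an integer $q_0\ge2$ such that $f(q)\ge q$ and $f(f(q))\ge2^q$ for all $q\ge q_0$. Define

$$q_{j+1}=f(q_j),\qquad \beta_j=sq_0\,2^{(h+1)j},\qquad n_j=\beta_jq_j .$$

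Then $n_0=sq_0^2$ and $n_{j+1}=2^{t(q_j)}n_j$, so the $n_j$ are integers. We prove the following statement by induction on $j$, for all $r>0$.

$(\ast_j)$ *If a $K^{j+1}r$-sequence of size $J\le n_j$ is covered by $N$ sets of diameter at most $r$, then $J\le\beta_jN$.*

For $j=0$, Lemma 3.1 gives $J\le sN^2$. Since also $J\le sq_0^2$, we get $J\le sq_0N$.

Now assume $(\ast_j)$, and consider a $K^{j+2}r$-sequence of size $J\le n_{j+1}$ covered by $N$ sets of diameter at most $r$. If $J\le n_j$, then $(\ast_j)$ applies directly. Otherwise choose $t$ with $2^tn_j\le J<2^{t+1}n_j$. Then $0\le t\le t(q_j)$.

Divide the first $2^tn_j$ jumps into $2^t$ windows of $n_j$ jumps each. Apply $(\ast_j)$, with $Kr$ in place of $r$, to the window given by Lemma 3.2. This yields

$$q_j=n_j/\beta_j\le 2^{h-1-t}N+t^h\le 2^{h-1-t}N+q_j/2 .$$

Hence $2^tq_j\le2^hN$, and $J<2^{t+1}\beta_jq_j\le\beta_{j+1}N$. This proves $(\ast_{j+1})$.

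Finally, choose $\Lambda$ so that $\Lambda^{1+p}\ge\max\{\beta_{2p},\,2K^{2p+1}\}$ for all integers $p\ge0$. In the situation of the lemma, let $p=\log^*J$ and $r=2L/P$. Then $n_{2p}\ge q_{2p}\ge T_p\ge J$ and $K^{2p+1}r\le L$. So $(\ast_{2p})$ gives $J\le\beta_{2p}N\le PN$. □

## 4. Tame orders have logarithmic ratio

Let the order be $(s,K)$-tame. Fix a set $S$ of $n\ge2$ cities and put $M=\operatorname{opt}(S)$.

### 4.1. Outline of the proof

Only $O(\log n)$ length scales contribute substantially to $\operatorname{len}(S)$. Applying Lemma 3.3 to all jumps of one scale would lose an extra factor that is exponential in $\log^*n$. To avoid this loss, we apply the lemma locally. A large local loss is possible only where the mass of balls grows very quickly with the radius, and the total amount of such growth is limited. We use two known devices: the telescoping of logarithmic growth ratios, as in Fakcharoenphol, Rao, and Talwar [7], and the ball growing of Awerbuch [1].

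Orient an optimal tour of $S$, and let the *mass* $\mu(x)>0$ be the distance from $x$ to its successor. Thus $\mu(S)=M$. Write $B(x,r)=\{y\in S:d(x,y)\le r\}$. Then

$$\mu(B(x,r))\ge r\qquad\text{for }0\le r\le M. \tag{4.1}$$

Indeed, either the ball is all of $S$, or the tour starting at $x$ travels more than $r$ to reach its first city outside the ball.

The function

$$\Phi(r)=\sum_{x\in S}\mu(x)\log\mu(B(x,r))$$

is nondecreasing, and it is constant for $r\ge M$. By concavity of the logarithm,

$$\Phi(M)-\Phi(0)=\sum_{x\in S}\mu(x)\log\frac{M}{\mu(x)}\le M\log n. \tag{4.2}$$

Starting from an integer $P_0\ge 2K$, define

$$R_j=P_j^3,\qquad P_{j+1}=s\,4^{R_j+1}.$$

If $P_0$ is large, then $P_{j+1}\le2^{2^{P_j}}$ for all $j$, and hence $\log^*P_{j+3}\le\log^*P_j+6$. Also $\Lambda^{7+\log^*P}\le P$ for all large $P$. So we can fix $P_0$, depending only on $s$ and $K$, such that

$$P_j\ge\Lambda^{1+\log^*P_{j+3}}\qquad\text{for all }j\ge0. \tag{4.3}$$

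For $j\ge1$, the growth around the scale $L$ is measured by

$$\Psi_j(L)=\Phi(10R_jL)-\Phi\big(L/(2P_j)\big).$$

### 4.2. The jumps of one scale

**Lemma 4.1.** *Let $0<L\le M$. If an $L$-sequence in $S$ has size $J$ and all its jumps have length at most $2L$, then*

$$LJ\le18P_0^2M+18\sum_{j\ge1}\Psi_j(L)/P_j .$$

*Proof.* For $j\ge1$, call a city $x\in S$ *$j$-rich* if

$$\mu(B(x,9R_jL))\ge2^{R_j}\,\mu(B(x,L/P_j)).$$

Since $\mu(x)>0$, this holds for only finitely many $j$. The *rank* of $x$ is the largest such $j$, or $0$ if there is none.

Let $Y_j$ be a maximal set of cities of rank $j$ with pairwise distances greater than $L/P_j$. We call its members *centres* and put $N_j=|Y_j|$. Assign each city of rank $j$ to a centre in $Y_j$ within distance $L/P_j$. This partitions $S$ into *clusters*. A cluster of rank $j$ has diameter at most $2L/P_j\le L/K$.

*Step 1: counting the centres.* We claim that

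$$LN_0\le2P_0M,\qquad LN_j\le2\Psi_j(L)/P_j^2\quad(j\ge1). \tag{4.4}$$

The balls $B(y,L/(2P_j))$ with $y\in Y_j$ are disjoint. By (4.1), their total mass is at least $N_jL/(2P_j)$. This proves the claim for $j=0$.

For $j\ge1$, let $x$ lie in the ball with centre $y$. Then

$$B(x,L/(2P_j))\subseteq B(y,L/P_j),\qquad B(x,10R_jL)\supseteq B(y,9R_jL).$$

As $y$ is $j$-rich, $x$ contributes at least $R_j\mu(x)$ to $\Psi_j(L)$. All other cities contribute nonnegative amounts. Hence $\Psi_j(L)\ge R_jN_jL/(2P_j)$, which is (4.4).

*Step 2: a packing bound.* We claim that for $i<j$,

$$\text{every ball of radius }4R_jL\text{ contains fewer than }2^{R_j}\text{ members of }Y_i. \tag{4.5}$$

Let $Y\ne\emptyset$ be the set of these members. The balls $B(y,L/P_j)$ with $y\in Y$ are disjoint, because $P_j\ge2P_i$. Their union $U$ lies in $B(y,9R_jL)$ for each $y\in Y$. No member of $Y$ is $j$-rich, so each of the disjoint balls has mass greater than $2^{-R_j}\mu(U)$. This proves (4.5).

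Now form an undirected multigraph $G$ on the centres. Each jump gives one edge, which joins the centres of the clusters containing its ends. There are no loops, and adjacent centres are at distance at most $3L$. By Lemma 3.1, fewer than $2s$ edges join any two centres.

*Step 3: edges between distant ranks.* By (4.5), any centre has fewer than $2^{R_{i+1}}$ neighbours in $Y_i$. So the number of edges from a centre of rank $j\ge2$ to centres of rank at most $j-2$ is at most

$$2s\sum_{i=0}^{j-2}2^{R_{i+1}}\le4s\,2^{R_{j-1}}\le P_j .$$

*Step 4: edges between equal or adjacent ranks.* We claim that $Y_i\cup Y_{i+1}$ spans at most $4P_i(N_i+N_{i+1})$ edges.

Suppose not. Repeatedly deleting vertices of degree at most $4P_i$ from the subgraph on $Y_i\cup Y_{i+1}$ then leaves a nonempty graph $H$ in which all degrees exceed $4P_i$. Fix a vertex of $H$, and let $V_p$ be the set of vertices that can be reached from it along at most $p$ edges of $H$.

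Put $R=R_{i+2}$. The set $V_{R+1}$ lies in a ball of radius $3(R+1)L\le4RL$. Applying (4.5) to $Y_i$ and to $Y_{i+1}$, with $j=i+2$, gives $|V_{R+1}|<2^{R+1}$. Since $|V_0|=1$, there is a $p\le R$ with $|V_{p+1}|<2|V_p|$.

Let $J'$ be the number of edges of $H$ inside $V_{p+1}$. These include all edges of $H$ that meet $V_p$, so

$$J'>2P_i|V_p|>P_i|V_{p+1}|.$$

On the other hand, $J'\le s|V_{p+1}|^2<s\,4^{R+1}=P_{i+3}$. The corresponding jumps form an $L$-sequence covered by $|V_{p+1}|$ clusters of diameter at most $2L/P_i$. By (4.3), Lemma 3.3 applies with $P=P_i$ and gives $J'\le P_i|V_{p+1}|$. This contradiction proves the claim.

Steps 3 and 4 account for all edges of $G$. They give $J\le9\sum_{j\ge0}P_jN_j$, and (4.4) completes the proof. □

### 4.3. Summing over the scales

**Theorem 4.2.** *Every $(s,K)$-tame order on a metric space satisfies $\rho(n)\le C\log n$ for all $n\ge2$, where $C$ depends only on $s$ and $K$. In particular, if $\rho(2s)\le s-\delta$ for some $s\ge2$ and $\delta>0$, then $\rho(n)\le C(s,\delta)\log n$ for all $n\ge2$.*

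*Proof.* Let $S=\{x_1\prec\dots\prec x_n\}$ and $m=\lceil\log n\rceil$. The closing edge $x_nx_1$ and the edges of length at most $2^{-m}M$ contribute at most $2M$ to $\operatorname{len}(S)$.

Every other edge $x_px_{p+1}$ has length in $(L_i,2L_i]$ for one of the scales $L_i=2^{-i}M$, $1\le i\le m$. According to the parity of $p$, the edges of scale $L_i$ form two $L_i$-sequences. Lemma 4.1 therefore gives

$$\operatorname{len}(S)\le2M+72P_0^2Mm+72\sum_{j\ge1}\frac1{P_j}\sum_{i=1}^m\Psi_j(L_i).$$

Put $w_j=\lceil\log(20P_j^4)\rceil$. As $i$ runs through one residue class modulo $w_j$, the intervals $(L_i/(2P_j),\,10R_jL_i]$ are disjoint. By (4.2), the inner sum is thus at most $w_jM\log n$. The series $\sum_jw_j/P_j$ converges, and its value depends only on $s$ and $K$. This proves the first statement. The second follows from Proposition 2.1(i). □

**Corollary 4.3.** *For every order on a metric space with at least two points, either $\operatorname{OR}(k)=k$ for all $k\ge1$, or $\operatorname{OR}(k)=O(\log k)$.*

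*Proof.* If $\operatorname{OR}(k)<k$ for some $k$, then the order is tame by Proposition 2.1(ii). The induced open path through $S$ has length at most $\operatorname{len}(S)$, and every open path through $S$ has length at least $\operatorname{opt}(S)/2$. Now apply Theorem 4.2. □

This is the strong form of the gap statement in [6]. The form about the existence of orders follows at once.

## 5. Four cities and a constant ratio

For $s=2$ the logarithm disappears, because alternation can then be seen as a crossing in the plane.

For a pair $e=\{x,y\}$ of cities, put $d(e)=d(x,y)$. If $w\prec x\prec y\prec z$, we say that $\{w,y\}$ and $\{x,z\}$ *cross*. For nonempty finite sets $A$ and $B$, let $\bar d(A,B)$ be the average of $d(a,b)$ over $a\in A$ and $b\in B$. The function $\bar d$ satisfies the triangle inequality.

**Lemma 5.1.** *Let $\kappa\ge1$, and suppose that $\bar d(e,f)\le\kappa\max\{d(e),d(f)\}$ for all crossing pairs $e,f$. Then $\operatorname{len}(S)\le4\kappa\operatorname{mst}(S)$ for every finite set $S$ of at least two cities.*

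*Proof.* Place the $n$ cities of $S$ on a circle in the given order. Let $e_1,\dots,e_{n-1}$ be the edges of a minimum spanning tree for $d$, numbered so that $d(e_1)\le\dots\le d(e_{n-1})$, and draw them as chords.

In the manner of Kruskal's algorithm, we build a forest $T$ whose nodes are pairwise disjoint subsets of the closed disc. Initially its nodes are the $n$ cities, and it has no edges.

For $i=1,\dots,n-1$, proceed as follows. The existing nodes meet the chord $e_i$ in finitely many points, including both of its ends. These points cut the chord into open segments, and each end of a segment lies in exactly one node. Examine the segments in turn. If the two nodes containing the ends of a segment lie in different components of the current forest, add the segment as a new node adjacent to both. We call it a *piece of $e_i$*.

Each new piece reduces the number of components by one, and every component contains a city. After step $i$, the ends of each of $e_1,\dots,e_i$ lie in a common component. So at most $n-i$ components remain, and at least $i$ pieces have been added. In the end, $T$ is a tree with exactly $n-1$ pieces, and the $p$th piece belongs to a chord $e_i$ with $i\le p$. Writing $e(\pi)$ for the chord of a piece $\pi$, we obtain

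$$\sum_{\pi}d(e(\pi))\le\operatorname{mst}(S). \tag{5.1}$$

Label each city $x$ by $\{x\}$ and each piece $\pi$ by the pair $e(\pi)$. Let the weight of an edge of $T$ be the $\bar d$-distance between the labels of its ends. Each of the two edges added with $\pi$ has weight at most $\kappa\,d(e(\pi))$. Indeed, it leads either to an end of $e(\pi)$, in which case its weight is $d(e(\pi))/2$, or to a piece of an earlier chord that crosses $e(\pi)$. By (5.1), the total weight of $T$ is at most $2\kappa\operatorname{mst}(S)$.

By the triangle inequality, $d(x,y)$ is at most the weight of the path from $x$ to $y$ in $T$. It remains to show that every edge of $T$ lies on at most two of the $n$ paths between cyclically consecutive cities.

Deleting an edge leaves two subtrees. The unions of their nodes are disjoint path-connected subsets of the disc. Two curves in a disc that join crossing pairs of boundary points must meet. Hence the cities of each subtree are consecutive on the circle, and at most two of the $n$ paths use the deleted edge. □

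**Theorem 5.2.** *If an order on a metric space satisfies $\rho(4)\le\alpha<2$, then every finite set $S$ of at least two cities satisfies*

$$\operatorname{len}(S)\le\frac{4\alpha}{2-\alpha}\operatorname{mst}(S)\le\frac{4\alpha}{2-\alpha}\operatorname{opt}(S).$$

*Proof.* Let $e$ and $f$ cross. The induced tour on $e\cup f$ has length $4\bar d(e,f)$. The other two tours on these four cities have average length $d(e)+d(f)+2\bar d(e,f)$. Hence

$$(4-2\alpha)\,\bar d(e,f)\le\alpha\,(d(e)+d(f)),$$

and Lemma 5.1 applies with $\kappa=\alpha/(2-\alpha)$. □

**Corollary 5.3.** *If an order on a metric space satisfies $\operatorname{OR}(3)<3$, then its order ratio function is bounded.*

*Proof.* By Proposition 2.1(ii), the order is $(2,K)$-tame for some $K$. So Lemma 5.1 applies with $\kappa=K$. Every open path through $S$ has length at least $\operatorname{mst}(S)$. □

## 6. Lower bounds

This section supplies the lower bounds in the table of section 1.

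**Proposition 6.1.** *For every $\kappa\ge1$ there is an ordered metric space with $\rho(4)=2\kappa/(\kappa+1)$ and $\rho(n)\ge n\kappa/(n-2+2\kappa)$ for all even $n$.*

*Proof.* Take the positive integers in their natural order. Let distinct cities have distance $1$ if they have the same parity, and distance $\kappa$ otherwise. The tours on four cities can differ in length only if two cities are even and two are odd. The possible lengths are then $4\kappa$ and $2\kappa+2$. For even $n$, the set $\{1,\dots,n\}$ has $\operatorname{len}=n\kappa$ and $\operatorname{opt}\le n-2+2\kappa$. □

Taking $\kappa=\alpha/(2-\alpha)$ and letting $n\to\infty$ shows that Theorem 5.2 is tight up to a factor of 4. Fixing $n$ and letting $\kappa\to\infty$ gives the last row of the table.

The next example shows that the global guarantee jumps from 1 to at least 2 as soon as any local error is allowed.

**Proposition 6.2.** *For every $0<\varepsilon<1$ there is an ordered metric space with $\rho(k)\le k^\varepsilon$ for all $k\ge2$ and $\sup_n\rho(n)\ge2$.*

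*Proof.* The cities are the numbers $i$ and $i+2^{-i}$ for integers $i\ge1$, with $d(x,y)=|x-y|^{1-\varepsilon}$. The integers come first, in increasing order. The other cities follow in decreasing order.

On a set of Euclidean diameter $D$, the induced tour has Euclidean length $2D$, and no tour has less. If the set has at most $k$ cities, concavity gives $\operatorname{len}\le k^\varepsilon(2D)^{1-\varepsilon}$, and subadditivity gives $\operatorname{opt}\ge(2D)^{1-\varepsilon}$.

On the cities with $i\le N$, the induced tour has length $2N-O(1)$. The tour that visits them in increasing order has length $N+o(N)$. □

Our last examples place short backward steps at every scale. Such steps also drive the planar lower bounds in [2, 10].

**Proposition 6.3.** *Fix $k\ge4$ and $\varepsilon>0$. For every large $n$ there are*

(i) *an ordered finite subset of the real line with $\rho(k)\le2+\varepsilon$ and $\rho(n)=\Omega(\log n)$;*

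(ii) *an ordered finite metric space with $\rho(k)\le2$ and $\rho(n)=\Omega(\log n/\log\log n)$.*

*The implied constants depend only on $k$ and $\varepsilon$.*

*Proof.* Fix an irrational $\eta>0$ with $k\eta\le\min\{1,\varepsilon\}$. The construction has integer parameters $b\ge2$ and $m\ge1$, and a real parameter $\gamma\ge0$.

A number $x\in(0,1)$ has *level $i$* if it is a multiple of $b^{-i}$ but not of $b^{1-i}$. For each $x$ of level $i\le m$, create two cities:

- a city $x^+$ with position $x+\eta b^{-i}$ and height $0$;
- a *late* city $x^-$ with position $x$ and height $\gamma b^{-i}$.

All positions are distinct, because $\eta$ is irrational. The distance between two distinct cities is the absolute difference of their positions plus the sum of their heights. Order the cities $x^+$ by position, and insert each $x^-$ immediately after $x^+$.

Consider a set $S$ whose positions span an interval of length $D$ and whose heights sum to $H$. The length of any tour is $2H$ plus twice its leftward travel. Let $\Delta$ be the leftward travel of the induced tour, not counting the closing edge. Then

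$$\operatorname{opt}(S)=2D+2H,\qquad 2\Delta\le\operatorname{len}(S)\le2D+2H+2\Delta .$$

Only edges that enter late cities contribute to $\Delta$. The edge entering a late city of level $i$ contributes at most $\min\{D,\eta b^{-i}\}$.

Suppose that $|S|\le k$. If $S$ contains no late city, then $\Delta=0$. Otherwise let $v$ be a late city of $S$ with smallest level $i$. If another late city of $S$ has level $j$, then its position differs from that of $v$ by at least $b^{-j}$, so $b^{-j}\le D$. Therefore $\Delta\le D+k\eta D$, and $\rho(k)\le2+\varepsilon$.

For $\gamma=1/b$ we can say more. If $b^{-i}\le D$, then $\Delta\le k\eta D\le D$. If $b^{-i}>D$, then all other late cities of $S$ have level greater than $i$. Together they contribute at most $k\eta b^{-i-1}\le\gamma b^{-i}\le H$. In both cases $\Delta\le D+H$, and so $\rho(k)\le2$.

Finally, let $S$ be the whole space, which has fewer than $2b^m$ cities. There are $(b-1)b^{i-1}$ numbers of level $i$, so $\Delta\ge\eta m/2$. Moreover $D\le1$ and $H\le\gamma m$. Hence

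$$\rho(2b^m)\ge\frac{\eta m}{2+2\gamma m}.$$

For (i), take $b=2$ and $\gamma=0$. For (ii), take $b=m$ and $\gamma=1/m$. In both cases choose the largest $m$ with $2b^m\le n$. □

## 7. Discussion

The four-city criterion for master tours is the exact case of a principle that holds in all metric spaces. Any uniform improvement on the trivial bound at one even size yields a logarithmic guarantee at all sizes. An improvement at size four yields a constant guarantee. We have not tried to optimize the constant in Theorem 4.2. We leave three questions open.

(1) For $\alpha=2$ and $s\ge3$, our bounds on $F(n)$ differ by a factor of $\log\log n$. What is the correct order of growth?

(2) Our theorems analyze a given order, whereas [4] also finds a master tour in polynomial time. Suppose that a finite metric has an unknown order with $\rho(4)\le\alpha<2$. Can one find in polynomial time an order whose ratio is bounded in terms of $\alpha$?

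(3) Erschler and Mitrofanov [6] also ask whether every space that admits a tame order has finite Assouad–Nagata dimension, and they note that this would imply the existence form of the gap statement. Our proof does not settle that question.
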